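\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hc}{\hat{c}}
\newcommand{\hx}{\hat{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{The Approximation Threshold of Min-Max Regret Shortest Paths with Axis-Parallel Ellipsoidal Uncertainty Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minmax regret shortest path problem with an axis-parallel ellipsoidal uncertainty set is known to be NP-hard and approximable within a factor of 2. We determine its approximability exactly. With $\rho=(2-\sqrt2+\sqrt{22-4\sqrt2})/4\approx1.157$, every ratio above $\rho$ can be achieved in polynomial time, and no ratio below $\rho$ can unless P${}={}$NP. What prevents a better ratio is the difficulty of evaluating the regret: in polynomial time we can list $O(1/\eps)$ paths, one of which is $(1+\eps)$-optimal. We obtain a polynomial-time approximation scheme for Euclidean balls and for data encoded in unary. The main tool is a structure theorem, by which the adversary can be confined to the union of a constant number of paths.
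\end{abstract}

{\bf Keywords:} robust optimization; minmax regret; ellipsoidal uncertainty; shortest path; approximation threshold

\section{Introduction}

Suppose that the cost vector of a combinatorial problem
\[ \min\{c^Tx : x\in\X\subseteq\{0,1\}^E\} \]
is only known to lie in a set $\cU$. The regret of a solution,
\[ \Reg(x)=\max_{c\in\cU}\Big(c^Tx-\min_{y\in\X}c^Ty\Big), \]
measures how much better one could have done with hindsight, and the minmax regret problem asks for a solution that minimizes it. Surveys are given in \cite{KY97,ABV09}.

For shortest paths, a constant number of scenarios admits a fully polynomial approximation scheme \cite{ABV07}. With interval uncertainty the problem is strongly NP-hard \cite{AL04}. In \cite{KZ06} it was proved that the midpoint solution is a 2-approximation for intervals, and \cite{Con12} carried this over to other sets with a center of symmetry. Lower bounds for interval versions of the assignment problem, the spanning tree problem and linear programming were recently given in \cite{KZ26}. They leave a gap to the factor 2.

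Chassein and Goerigk \cite{CG16} introduced ellipsoidal sets to combinatorial minmax regret. They asked whether the tractability that ellipsoids bring to other robust models has a counterpart here. For the unconstrained problem with an axis-parallel ellipsoid, they found that an optimal solution is easy to compute although its regret is NP-hard to evaluate. For shortest paths they proved both tasks NP-hard, the solution problem even when $\cU$ is a ball. To our knowledge, the factor 2 is still the best published guarantee for this problem, and no constant lower bound has been given.

In this paper we settle the approximability of the shortest path problem with axis-parallel ellipsoids. Let $\rho$ be the positive solution of
\begin{equation}\label{eq:rho}
\rho^2-\rho=1-\frac{\rho}{\sqrt2},\qquad\text{that is,}\qquad \rho=\frac{2-\sqrt2+\sqrt{22-4\sqrt2}}{4}=1.1571\ldots
\end{equation}
For every fixed $\eps>0$, we give a polynomial-time $(\rho+\eps)$-approximation on arbitrary graphs, and we prove that a $(\rho-\eps)$-approximation would imply $\textsf{P}=\textsf{NP}$. The contrast between solving and evaluating observed in \cite{CG16} explains this threshold. We can produce a short list that contains a nearly optimal path, but it is hard to tell which member of the list it is. For balls and for unary data, evaluation is easy, and we get an approximation scheme.

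Section~\ref{sec:complex} contains the basic inequalities and the lower bound. In Section~\ref{sec:solve}, we show that a constant number of paths and their recombinations can stand in for all competitors $y$. We then build the list and select from it. Section~\ref{sec:conclusion} closes with open questions.

\section{Complexity Results}\label{sec:complex}

\subsection{Problem Definition}

Let $G=(V,E)$ be a directed graph with $n$ nodes, all reachable from $s$. Cycles and parallel arcs are allowed, and $\X$ is the set of simple $s$--$t$ paths. We identify a walk with the vector that counts how often it uses each arc. The uncertainty set is
\[ \cU=\Big\{c:\sum_{e\in E}(c_e-\hc_e)^2/d_e\le1\Big\} \]
with rational $\hc_e$ and $d_e>0$. As in \cite{CG16}, all scenarios are nonnegative, which means $\sqrt{d_e}\le\hc_e$. We call this problem $(SP)$ and its optimal value $\OPT$.

Fix a midpoint solution $\hx$, i.e., a shortest path for $\hc$. Put $f(z)=\hc^T(z-\hx)$ and $\|z\|=(\sum_e d_ez_e^2)^{1/2}$. By the Cauchy--Schwarz inequality (see \cite{BN99}),
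\[ r(x,y):=\max_{c\in\cU}c^T(x-y)=f(x)-f(y)+\|x-y\|. \]
For any vector $x$ and any $\Y\subseteq\X$ we write $\Reg_\Y(x)=\max_{y\in\Y}r(x,y)$, so that $\Reg=\Reg_\X$. Since scenarios are nonnegative, $r$ is nondecreasing in $x$ and nonincreasing in $y$. In particular, $r(x,z)\le\Reg(x)$ for every $s$--$t$ walk $z$.

Let $\varphi(p)$ be the $\hc$-distance from $s$ to $p$, truncated at $\hc^T\hx$. An arc $e=(p,p')$ has reduced cost $f_e=\hc_e+\varphi(p)-\varphi(p')\ge0$, and $f(z)=\sum_ef_ez_e$ for every $s$--$t$ walk $z$.

Two lemmas will be needed.

\begin{lemma}\label{lem:basic}
Let $x,x',y$ be $0,1$-vectors.
\begin{itemize}
\item[(a)] $\|x-y\|^2\le\|x-x'\|^2+\|x'-y\|^2$.
\item[(b)] If $x\ne y$, then $r(x,y)\le r(x',y)+f(x)-f(x')+\|x-x'\|^2/\|x-y\|$.
\item[(c)] If $\hx\in\Y\subseteq\X$, then $\Reg_\Y(\hx)\le\sqrt2\,(\Reg_\Y(x)-f(x))$. In particular, $\Reg(\hx)\le\sqrt2\,\OPT$.
\end{itemize}
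\end{lemma}
\begin{proof}
On $0,1$-vectors, $\|x-y\|^2$ is a weighted Hamming distance, which gives (a). Dividing $\|x-y\|^2-\|x'-y\|^2\le\|x-x'\|^2$ by $\|x-y\|+\|x'-y\|$ gives (b). For (c), put $a=\Reg_\Y(x)-f(x)$. Then $\|x-\hx\|\le a$, and $\|x-y\|\le a+f(y)$ for $y\in\Y$. By (a),
\[ \|\hx-y\|\le\sqrt{a^2+(a+f(y))^2}\le\sqrt2\,a+f(y).\qedhere \]
\end{proof}

The next lemma uses the standard rounding for restricted shortest paths \cite{Has92}.

\begin{lemma}\label{lem:eval}
Let $\gamma>0$, $\kappa\in\mathbb N_0$ and $\Y=\{y\in\X:\sum_{e\in y}\lfloor f_e/\gamma\rfloor\le\kappa\}$. Given $x\in\X$, a path $y\in\Y$ with $r(x,y)\ge\Reg_\Y(x)-n\gamma$ can be found in time polynomial in $\kappa$ and the input size.
\end{lemma}
\begin{proof}
The affine function $\ell_x(z)=\sum_{e\in x}d_e(1-z_e)+\sum_{e\notin x}d_ez_e$ is at most $\|x-z\|^2$ for walks, with equality for paths. For each rounded cost up to $\kappa$, dynamic programming finds an $s$--$t$ walk with fewer than $n$ arcs that maximizes $\ell_x$. If $z$ is the walk found for the rounded cost of $y\in\Y$, then $\|x-z\|\ge\|x-y\|$ and $f(z)\le f(y)+n\gamma$. Removing cycles from $z$ gives a path in $\Y$ and does not decrease $r(x,z)$.
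\end{proof}

\subsection{The Lower Bound}

We reduce from the \textsf{NP}-complete partition problem: given positive integers $a_1,\dots,a_m$ with even sum $2A$, decide whether some of them sum to $A$. The chain below is a variant of the gadget used in \cite{CG16} for the evaluation problem. As in \cite{KZ26}, the answer is read from the returned solution without computing its regret.

\begin{theorem}\label{thm:hard}
Unless $\textsf{P}=\textsf{NP}$, problem $(SP)$ has no polynomial-time $(\rho-\eps)$-approximation for any $\eps>0$, even on series-parallel graphs.
\end{theorem}
\begin{proof}
Let $\zeta>0$ be a small rational constant. Choose rationals $\sigma$ and $T$ within $\zeta$ of $\rho/\sqrt2$ and $\rho$, respectively. Put $M=\lceil40A/\zeta\rceil$ and $c_0=(5m-3)AM+T$. We join $s$ to $t$ by three arcs with the following data $(\hc_e,d_e)$:
\[ e_1,e_2:\ (c_0,\sigma^2),\qquad e_3:\ (c_0+1-\sigma,\zeta^2). \]
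We also join $s$ to $t$ by a chain of $m$ pairs of parallel arcs. The $i$th pair has data
\[ (5AM,\ 4AM^2a_i)\qquad\text{and}\qquad(5AM+Ma_i,\ 12AM^2a_i). \]
All arcs satisfy $\sqrt{d_e}\le\hc_e$, and we may take $\hx=e_1$.

Let $y$ be a path through the chain, and let $S$ be the sum of the $a_i$ for which it takes the second arc. Then $f(y)=M(3A+S)-T$ and $\|y\|^2=8AM^2(A+S)$. Hence
\[ \|y\|-f(y)=T-\frac{M(S-A)^2}{3A+S+\sqrt{8A(A+S)}}. \]
The denominator is at most $10A$. So this value is $T$ if $S=A$, and at most $T-4$ otherwise. As $\|y\|\ge1/\zeta$, we have $r(e_i,y)=f(e_i)+\|y\|-f(y)+O(\zeta)$.

Up to errors $O(\zeta)$, it follows that $\Reg(e_1)=\Reg(e_2)=\rho$ for every instance. The regret of $e_3$ is $1$ for a no-instance, and $1-\sigma+T=\rho^2$ for a yes-instance, by \eqref{eq:rho}. Every path through the chain has regret at least $M$. For small $\zeta$, a $(\rho-\eps)$-approximation therefore returns $e_3$ if and only if there is no partition.
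\end{proof}

If $e_2$ and $e_3$ are deleted, then $\OPT=\Reg(e_1)$ is zero exactly for the no-instances. This gives the following consequence.

\begin{corollary}\label{cor:eval}
Unless $\textsf{P}=\textsf{NP}$, neither $\OPT$ nor the regret of a given path can be approximated within any finite factor in polynomial time.
\end{corollary}

Table~\ref{tab} sets these bounds against the algorithms of the next section.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
 & Ball, or unary data & Axis-parallel ellipsoid\\ \hline
Eval & \textsf{P} (proof of Thm.~\ref{thm:ptas}) & no finite factor (Cor.~\ref{cor:eval})\\
Solve & \textsf{NP}-hard \cite{CG16}, PTAS (Thm.~\ref{thm:ptas}) & threshold $\rho$ (Thms.~\ref{thm:hard}, \ref{thm:main})\\ \hline
\end{tabular}
\caption{Approximability of evaluating and of solving $(SP)$.}\label{tab}
\end{table}

\section{Solution Approaches}\label{sec:solve}

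We would like to construct $x$ by dynamic programming, but a partial path seems to need a record of how it compares with exponentially many competitors. Sections~\ref{sec:few} and~\ref{sec:sig} reduce this record to a constant number of values in layered graphs. Section~\ref{sec:list} applies this to $G$, and Section~\ref{sec:select} selects the final path. Throughout, $\eps\in(0,1)$ is a small constant.

\subsection{A Constant Number of Paths Suffices}\label{sec:few}

A \emph{layered graph} has node layers $0,\dots,L$, with $s$ alone in the first and $t$ alone in the last. The arcs of \emph{stage} $i$ lead from layer $i-1$ to layer $i$. Each arc carries a vector $v(e)\in\mathbb R^k_+$, where $k$ is constant. All entries are multiples of $1/N$ for an integer $N$ given in unary. We write $v(y)=\sum_{e\in y}v(e)$, and $|\cdot|$ denotes the $\ell_1$-norm of a vector or the length of a subset of $\mathbb R$. The \emph{weight} of a subgraph $H$ is $\sum_{e\in H}|v(e)|$, and $\mu_i(H)$ is the part of this weight in stage $i$.

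The following lemma enlarges a given subgraph so that every path can be imitated in it. The imitation has almost the same vector and uses almost the same arcs of the given subgraph.

\begin{lemma}\label{lem:step}
For all constants $w,M,\beta,\eps$ there are constants $w',M'$ with the following property. Let $H$ be a union of $w$ given $s$--$t$ paths, of weight at most $M$. In polynomial time one can find a union $H'\supseteq H$ of at most $w'$ $s$--$t$ paths, of weight at most $M'$, such that for every $s$--$t$ path $y$ of weight at most $\beta$ there is an $s$--$t$ path $y'$ in $H'$ with
\begin{itemize}
\item[(i)] $|v(y')-v(y)|\le\eps$, and
\item[(ii)] $\sum\mu_i(H)\le\eps$, summed over the stages $i$ in which $y\triangle y'$ contains an arc of $H$.
\end{itemize}
\end{lemma}

The idea is to store a detour from $H$ only if smaller stored detours of the same kind cannot fill its place. The proof uses shifted grids as in \cite{HM85,Aro98}, with a constant number of shifts as in \cite{Cha98}. The set $\cD$ in Step~3 comes from the Hardy--Littlewood maximal inequality.

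\begin{proof}
Call the given paths $P_1,\dots,P_w$ \emph{lanes}.

\medskip\noindent
\textbf{Step 1: Time and cells.}
Give stage $i$ a duration proportional to $\mu_i(H)+1/L$, such that all stages together fill $[0,1]$. This duration is at least $(\mu_i(H)+1/L)/(M+1)$. A path $y$ is now a moving point $y(\tau)$ that collects $v(e)$ at uniform speed along each arc. It rests in $s$ for $\tau\le0$ and in $t$ for $\tau\ge1$. We append one more coordinate to $v$, which counts the time spent traversing arcs of $H$.

Let $v(y,I)$ be the vector collected in a time interval $I$, and call $|v(y,I)|/|I|$ the \emph{density} of $y$ on $I$. Put
\[ \Lambda=\max\{M+2,\ k+1,\ 8(\beta+1)(M+1)/\eps\}. \]
Every lane has density at most $\Lambda$ on every interval.

Let $q\ge3$ be an odd constant, to be fixed at the end. Choose $m\ge q^2$ such that $K=2^m\equiv1\pmod q$. Each pair $h\in\{2,\dots,m+1\}$, $\sigma\in\{0,\dots,q-1\}$ defines a \emph{grid}. Its \emph{cells} of level $j\ge0$ are the closed intervals of length $\lambda_j=q2^hK^{-j}$ with endpoints in $(\lambda_j/q)(\sigma+q\mathbb Z)$. Since $K\equiv1\pmod q$, each cell splits into $K$ \emph{children} of the next level.

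We use one or two cells of level $0$ that cover $[0,1]$, and their descendants. We stop at the first level whose cells are shorter than every stage, and call its cells \emph{leaves}. There are $O(L)$ cells. A \emph{block} of a non-leaf cell $J$ is a union of consecutive children of $J$.

\medskip\noindent
\textbf{Step 2: Construction of $H'$.}
The graph $H'$ consists of the lanes and of the paths stored below, for all $mq$ grids.

A \emph{loop} on a cell $J$ is an $s$--$t$ path that follows one lane outside $J$ and has density at most $3\Lambda$ on $J$. The \emph{type} of a path $Q$ on an interval $I$ consists of
\begin{itemize}
\item the sets of lanes on which $Q$ stands at the two ends of $I$,
\item the set of lanes that $Q$ meets during $I$, and
\item the vector $\lfloor Kv(Q,I)/|I|\rfloor$.
\end{itemize}
If two types are equal, the corresponding rates $v(Q,I)/|I|$ differ by at most $\Lambda/K$ in norm. A block $I$ of $J$ is a \emph{$\theta$-block} if some loop on $J$ has type $\theta$ on $I$. Only a constant number of types occur in this way. We can find all of them, with a witness for each, by dynamic programming over the stages, because the vectors that a loop collects on $J$ and on $I$ take polynomially many values.

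We define \emph{critical} cells from the bottom up. Let $m_\theta(J)$ be the largest total length of non-overlapping $\theta$-blocks of critical cells contained in $J$. Leaves are not critical. Any other cell $J$ is critical if, for some $\theta$, it has a $\theta$-block $I$ with
\[ \sum_{\text{children }J'\subseteq I}m_\theta(J')\le|I|-\frac{|J|}{2K}. \]
The value $m_\theta(J)$ is always at least the sum of the values of the children of $J$. If $J$ is critical because of $\theta$, it exceeds that sum by at least $|J|/(2K)$, as we can use $I$ in place of the blocks inside it. By telescoping, the total length of the critical cells is at most $2K$ times the number of types times the total length of level $0$. This is a constant.

Discard every critical cell that lies in more than $D$ critical cells, and let $Z$ be the union of the discarded cells. For a sufficiently large constant $D$ we have $|Z|\le1/(2Kq)$. For each remaining critical cell, each $\theta$ and each $\theta$-block of the cell, store one witnessing loop.

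Group the stored loops by their outside lane, their type, the position of their block in its cell, and the number of critical cells containing that cell. The cells in one group do not overlap, so its loops combine into a single $s$--$t$ path of constant weight. The number of groups is constant. This gives $w'$ and $M'$.

Call a non-leaf cell $J$ \emph{spoiled} if $|Z\cap J|\ge|J|/(2K)$. The definitions imply the following.
\begin{itemize}
\item[$(*)$] Let $I$ be a $\theta$-block of an unspoiled cell $J$. If $J$ is critical, then $H'$ contains a path of type $\theta$ on $I$. Otherwise, $I$ contains non-overlapping intervals of total length greater than $|I|-|J|/K$, each inside one child of $J$, on each of which $H'$ contains a path of type $\theta$.
\end{itemize}

\noindent
\textbf{Step 3: A good grid for $y$.}
Fix $y$. Let $\cD$ be the union of all open intervals on which $y$ has density greater than $\Lambda$. Any compact subset of $\cD$ is covered by finitely many of these intervals, with no point in more than two. Hence
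\[ |\cD|\le\frac{2(\beta+1)}{\Lambda}\le\frac{\eps}{4(M+1)}. \]
A \emph{$b$-anchor} is a time $\tau\notin\cD$ with $y(\tau)=P_b(\tau)$. On every interval that contains an anchor, $y$ has density at most $\Lambda$. The $b$-anchors form a closed set, and we call the components of its complement \emph{$b$-gaps}. They lie in $[0,1]\cup\cD$, so their total length is at most $2$ for each $b$.

A gap is \emph{short} for level $j$ if its length is less than $\lambda_j/q$. All gaps are short for level $0$. A gap is \emph{cut} if it contains an endpoint of a cell of some level for which it is short. A cell is \emph{bad} if it contains an endpoint of a gap that is not short for the level of the cell.

Choose the grid at random and consider a gap of length $\ell$. Given $h$, let $j$ be the last level for which the gap is short. The gap contains at most one multiple of $\lambda_j/q$, and endpoints of earlier levels are also endpoints of level $j$. So it is cut with probability at most $1/q$.

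The same gap makes at most four cells bad on each level with $\lambda_j\le q\ell$. As $h$ and $j$ vary, the numbers $\lambda_j/q$ are distinct powers of two. The expected total length of these cells is thus at most $8q\ell/m\le8\ell/q$. We can therefore fix a grid in which
\begin{equation}\label{eq:grid}
\sum_{\text{cut gaps }I}|I|+\sum_{\text{bad cells }J}|J|\le\frac{18w}{q}.
\end{equation}

\noindent
\textbf{Step 4: Decomposition of time.}
Call $(J,b)$ \emph{admissible} if each endpoint of the cell $J$ is a $b$-anchor or lies in a $b$-gap that is short for the level of $J$. The \emph{core} of $J$ is then the interval from its first to its last $b$-anchor. The remaining parts of $J$ are its \emph{margins}. They lie in cut gaps.

For an admissible pair we recursively construct a path $y'$ in $H'$ over $J$ that starts and ends on $P_b$. We begin with the cells of level $0$ and $b=1$. The \emph{error} on an interval $I$ is $|v(y',I)-v(y,I)|$.

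If $J$ is a leaf or is spoiled, $y'$ follows $P_b$. For a spoiled cell, the error is at most $2\Lambda|J|$. In a leaf, $y$ and $P_b$ agree on the core, because they agree at its ends and it is shorter than every stage. The error is then at most $2\Lambda$ times the length of the margins.

Otherwise, divide the children of $J$ that are not bad into maximal \emph{runs} of consecutive cells. If such a child contains a $b'$-anchor, then it is admissible with $b'$, and its neighbors contain $b'$-anchors as well. So all cells of a run have anchors of the same lanes. Label a run with $b$ if it has $b$-anchors. Any other run lies in the core or in a margin. If it lies in the core and has $b'$-anchors for some $b'$, label it with one such $b'$. A labeled run that contains an end of $J$ necessarily has label $b$.

We \emph{retain} a child in a labeled run if none of the three children on either side of it is bad. We recurse on each retained child with its label. The other children form maximal blocks, which we call \emph{free}. Every free block contains a bad child. Every anchor in a free block lies in a margin, in a bad child, or within three children of a bad child.

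\medskip\noindent
\textbf{Step 5: Crossing a free block.}
Let $I$ be a free block of $J$, and put $\lambda=|J|/K$. If $I$ begins where $J$ begins, let $b_1=b$ and let $\tau_1$ be the start of the core. Otherwise, let $b_1$ be the label of the retained child before $I$. The first three children of $I$ then belong to the same run, and we let $\tau_1$ be a $b_1$-anchor in the third. Define $b_2$ and $\tau_2$ symmetrically at the other end. Both times lie in $I$ and in the core, and $\tau_1\le\tau_2$.

Let $Q$ be the path over $I$ that follows $P_{b_1}$ up to $\tau_1$, then $y$ up to $\tau_2$, and then $P_{b_2}$. Its vector differs from $v(y,I)$ by at most $12\Lambda\lambda$ plus $2\Lambda$ times the length of the margins inside $I$. We claim that $H'$ contains a path $y'$ over $I$ from $P_{b_1}$ to $P_{b_2}$ with
\begin{equation}\label{eq:free}
|v(y',I)-v(Q,I)|=O(\Lambda\lambda).
\end{equation}
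Here and in Step~6, the hidden constants are absolute.

Suppose first that $J$ is critical. We extend $Q$ to a loop on $J$ with outside lane $P_b$. If $b_1=b$, it follows $P_b$ before $I$. If not, it follows $P_b$ to the start of the core, then $y$ to a $b_1$-anchor in the child before $I$, and then $P_{b_1}$. The other side is symmetric. All pieces have density at most $\Lambda$, so this is a loop. Now $(*)$ gives \eqref{eq:free}.

Suppose next that $J$ is not critical. The path that follows $y$ on the core and $P_b$ elsewhere is a loop of density at most $\Lambda$. It meets $P_{b_1}$ and $P_{b_2}$ during $J$. Apply $(*)$ to its type on the block $J$. Since less than $\lambda$ remains uncovered, every child contains an interval on which $H'$ has a path from $P_b$ to $P_b$ that has density at most $2\Lambda$ and meets $P_{b_1}$ and $P_{b_2}$. Combine parts of this path with the lanes. Over every child, we obtain \emph{connectors} in $H'$ from $P_b$ to $P_{b_i}$ and from $P_{b_i}$ to $P_b$, for $i=1,2$, of density at most $3\Lambda$.

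If a retained child precedes $I$, replace $Q$ on the first two children of $I$ by a connector from $P_{b_1}$ to $P_b$ and a connector back. Do the same with $b_2$ on the last two children if a retained child follows $I$. This changes the vector by $O(\Lambda\lambda)$. Let $I'$ be $I$ without its outermost child at each modified end.

On $I'$, the modified path leads from $P_b$ to $P_b$ with density at most $3\Lambda$, so it extends to a loop on $J$. Apply $(*)$ to its type on $I'$. Let $y'$ follow the resulting paths, the lane $P_b$ on the rest of $I'$, and the connectors on $I\setminus I'$. The difference in rates contributes at most $\Lambda|I'|/K\le\Lambda\lambda$, and the uncovered part of $I'$ at most $4\Lambda\lambda$. This proves \eqref{eq:free}.

\medskip\noindent
\textbf{Step 6: Total error.}
The leaves and spoiled cells at which the recursion stops, together with the free blocks, partition the cells of level $0$. These spoiled cells have total length at most $2K|Z|\le1/q$. Charge the term $O(\Lambda\lambda)$ of each free block to a bad child in it. By \eqref{eq:grid}, the sum of all errors is $O(\Lambda w/q)$.

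For (ii), consider the times at which $y$ and $y'$ differ and one of them traverses an arc of $H$. In leaves and spoiled cells, these times have total length $O(w/q)$. Whenever $y$ traverses an arc of $H$, the time is an anchor or lies in $\cD$. By the last sentence of Step~4, $y$ therefore spends time at most $|\cD|+O(w/q)$ on $H$ during free blocks. By the appended coordinate, $y'$ spends at most $O(\Lambda w/q)$ more. The sum in (ii) is thus at most
\[ (M+1)\big(2|\cD|+O(\Lambda w/q)\big)\le\eps/2+O((M+1)\Lambda w/q). \]
Since $\Lambda$ does not depend on $q$, a sufficiently large $q$ gives (i) and (ii).
\end{proof}

We now bring in the distance between two paths. Let each arc also have a value $\delta(e)\ge0$, a multiple of $1/N$, and put $\Delta(x,y)=\delta(x\triangle y)$. Let $P$ be a reference $s$--$t$ path of weight at most $\beta$, and write $F(y)=y\triangle P$. We assume that the first coordinate of $v$ is zero on $P$, and that $v_1(e)=\delta(e)+\delta(e')$ for $e\notin P$, where $e'$ is the arc of $P$ in the stage of $e$. Then $v_1(y)=\delta(F(y))$ and
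\begin{equation}\label{eq:Delta}
\Delta(x,y)=v_1(x)+v_1(y)-2\delta(F(x)\cap F(y)).
\end{equation}
We iterate Lemma~\ref{lem:step} and apply the pigeonhole principle, a device familiar from the strong regularity lemma \cite{AFKS00}.

\begin{theorem}\label{thm:few}
For all constants $\beta,\eps$, one can find in polynomial time a union $H$ of constantly many $s$--$t$ paths, of weight bounded by a constant, with the following property. For all $s$--$t$ paths $x,y$ of weight at most $\beta$, there is an $s$--$t$ path $y'$ in $H$ with
\[ |v(y')-v(y)|\le\eps\qquad\text{and}\qquad\Delta(x,y')\ge\Delta(x,y)-\eps. \]
\end{theorem}
\begin{proof}
Let $H_0=P$, and obtain $H_{j+1}$ from $H_j$ by Lemma~\ref{lem:step} with accuracy $\eps/5$. Put $H=H_p$ with $p=\lceil5\beta/\eps\rceil$. Let $W_j\subseteq H_j$ be the union of the sets $F(z)$ over all $s$--$t$ paths $z$ in $H_j$. The arcs of $W_j$ in stage $i$ have $\delta$-value at most $\mu_i(H_j)$.

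The sets $W_j$ increase and $\delta(F(x))\le\beta$. So there is a $j<p$ with $\delta(F(x)\cap(W_{j+1}\setminus W_j))\le\eps/5$. Let $y'$ be the imitation of $y$ in $H_{j+1}$. Then $F(y')\subseteq W_{j+1}$. By (ii), the sets $F(y')\cap W_j$ and $F(y)\cap W_j$ differ by a $\delta$-value of at most $\eps/5$. Hence
\[ \delta(F(x)\cap F(y'))\le\delta(F(x)\cap F(y))+2\eps/5, \]
and the theorem follows from (i) and \eqref{eq:Delta}.
\end{proof}

\subsection{Signatures}\label{sec:sig}

We use the Shapley--Folkman lemma \cite{Sta69}: a point in the convex hull of $S_1+\dots+S_p\subseteq\mathbb R^{k+1}$ is a sum of points $u_j\in\operatorname{conv}S_j$, all but at most $k+1$ of which lie in $S_j$.

\begin{lemma}\label{lem:sig}
In the setting of Theorem~\ref{thm:few}, every $s$--$t$ path of weight at most $\beta$ can be given a \emph{signature}, which is computed stage by stage in polynomial time using polynomially many states. If $x$ and $x^\circ$ have the same signature, then $v(x)=v(x^\circ)$, and for every $s$--$t$ path $y$ of weight at most $\beta$ there is an $s$--$t$ path $z$ with
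\[ |v(z)-v(y)|\le\eps\qquad\text{and}\qquad\Delta(x^\circ,z)\ge\Delta(x,y)-\eps. \]
\end{lemma}
\begin{proof}
It suffices to obtain errors $O(k\eps)$. Take $H$ from Theorem~\ref{thm:few}, and let $M\ge1$ bound its weight. For a path $y'$ in $H$, put
\[ u_x(y')=\big(v(y'),\ \delta(F(x)\cap F(y'))\big). \]
This vector is a sum over the stages. The term of stage $i$ depends only on the arcs of $x$ and $y'$ in that stage, and its norm is at most $2\mu_i(H)$.

Call stage $i$ \emph{large} if $\mu_i(H)>\eps$. Group the other stages into constantly many \emph{segments} of consecutive stages, in each of which $H$ has weight at most $\eps$. Let $\Omega$ be the set of vectors in $\mathbb Z^{k+1}$ with entries of absolute value at most $\lceil M/\eps\rceil$. The signature of $x$ consists of
\begin{itemize}
\item $v(x)$ and the arcs of $x$ in the large stages, and
\item for each segment, each pair of nodes of $H$ at its two ends and each $\omega\in\Omega$, the maximum of $\omega^Tu_x$ over the paths in $H$ between these nodes.
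\end{itemize}
There are constantly many large stages, and $H$ has constantly many nodes per layer. The maxima are updated by the longest path recursion. Whenever finite, they are multiples of $1/N$ bounded by a constant. So the number of states is polynomial.

Now let $x$ and $x^\circ$ have the same signature, and take $y'$ from Theorem~\ref{thm:few} for $x$ and $y$. Fix the nodes of $y'$ at the ends of the segments and its arcs in the large stages. Let $S_j$ and $S_j^\circ$ be the sets of values of $u_x$ and $u_{x^\circ}$ on the paths in $H$ that cross segment $j$ between the fixed nodes.

The sets $\sum_jS_j$ and $\sum_jS_j^\circ$ lie in the $\ell_1$-ball of radius $2M$, and their support functions agree on $\Omega$. The support functions thus differ by at most $4\eps$ on the unit cube. By separation, each point of the first sum is within $4\eps$ of the convex hull of the second. All points of $S_j^\circ$ have norm at most $2\eps$, so the Shapley--Folkman lemma yields a path $z$ in $H$ with $|u_{x^\circ}(z)-u_x(y')|=O(k\eps)$. Equation \eqref{eq:Delta} completes the proof.
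\end{proof}

\subsection{A List of Candidates}\label{sec:list}

We return to $(SP)$. Let $x^*$ be an optimal path, and let $1/\eps$ be an integer. By Corollary~\ref{cor:eval} we cannot estimate $\OPT$, but the following substitute is enough.

\begin{lemma}\label{lem:scale}
In polynomial time we can either establish $\Reg(\hx)\le(1+2\eps)\OPT$, or rescale $\cU$ such that $\OPT\ge1/6$ and
\[ \Reg(\hx)\le\max\{1,\ (1+2\eps)\OPT\}. \]
\end{lemma}
\begin{proof}
For each arc with $f_e>0$, apply Lemma~\ref{lem:eval} to $\hx$ with $\gamma=\eps f_e/n$ and $\kappa=n^2/\eps$. This covers the paths whose largest reduced cost is $f_e$. Run the same dynamic program on the arcs with $f_e=0$, where it makes no rounding error. The best value $R$ found satisfies $0\le R\le\Reg(\hx)$, and $R\ge r(\hx,y)-\eps f(y)$ for all $y\in\X$.

Suppose that $\Reg(\hx)>2R$, and let $y$ attain $\Reg(\hx)$. Then $\|\hx-y\|\ge f(y)\ge\Reg(\hx)/(2\eps)$. Since $\|\hx-x^*\|\le\OPT\le\Reg(\hx)$, Lemma~\ref{lem:basic}(b) gives $\Reg(\hx)\le(1+2\eps)\OPT$.

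If $R=0$, the first alternative therefore holds. Otherwise, we scale such that $1/4\le R\le1/2$. Lemma~\ref{lem:basic}(c) gives $\OPT\ge R/\sqrt2\ge1/6$.
\end{proof}

In the first alternative, all our algorithms return $\hx$. From now on we assume the second. Put $B=2+1/\eps$. Let $x,x'$ be $0,1$-vectors that each contain an $s$--$t$ path and satisfy $r(x,\hx),r(x',\hx)\le2$. Then $f(x)\le2$ and $\|x-x'\|^2\le8$. If $y\in\X$ has $f(y)>B$ and $r(x,y)\ge0$, then $\|x-y\|\ge1/\eps$, and Lemma~\ref{lem:basic}(b) gives
\begin{equation}\label{eq:far}
r(x,y)\le\Reg(x')+f(x)-f(x')+8\eps.
\end{equation}
In other words, an expensive competitor distinguishes between candidates essentially only by their nominal cost.

\begin{theorem}\label{thm:list}
In polynomial time we can compute a list $\cL\subseteq\X$ that contains $\hx$ and a path of regret at most $(1+O(\eps))\OPT$. All $x\in\cL$ satisfy $r(x,\hx)\le2$.
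\end{theorem}
\begin{proof}
Since $\hx$ is put on the list, the analysis may assume $\Reg(\hx)\le1$. Then $f(x^*)+\|x^*-\hx\|\le1$. Put $\eta=\eps^3$ and $N=n^2/\eta$. Let $\tilde f_e$ and $\tilde d_e$ be $f_e$ and $d_e$ rounded down to multiples of $1/N$. Call an arc \emph{heavy} if $d_e>\eta^2$, and \emph{light} otherwise.

\medskip\noindent
\textbf{Record arcs.}
Number the nodes $1,\dots,n$ by nondecreasing $\varphi$, with $s=1$ and $t=n$. A step of an $s$--$t$ walk $z$ is a \emph{record} if it reaches a node with a larger number than all earlier nodes. Let $z^+$ be the set of record arcs and $z^-=z-z^+$. All arcs of $\hx$ are records.

The cost $\hc_e$ of a record is at least the increase of $\varphi$ since the previous record. So $\hc^Tz^+\ge\varphi(t)$, that is, $\hc^Tz^-\le f(z)$. Light arcs have $d_e\le\eta\hc_e$, and heavy arcs have $\hc_e>\eta$. Consequently,
\begin{equation}\label{eq:nonrec}
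\sum_{e\text{ light}}d_ez_e^-\le\eta f(z),\qquad\sum_{e\text{ heavy}}z^-_e\le f(z)/\eta,\qquad\sum_ed_ez_e^-\le f(z)^2.
\end{equation}
Let $A$ be the set of heavy arcs of $x^*$, and $A^+\subseteq A$ the set of its heavy records. The set $A$ differs from the set of heavy arcs of $\hx$ in at most $1/\eta^2$ arcs, and $A\setminus A^+$ has at most $1/\eta$ arcs. We try all of the polynomially many possibilities for $(A,A^+)$ and analyze the correct one.

\medskip\noindent
\textbf{The layered graph.}
A \emph{transfer} from $j$ to $p$ is a possibly empty walk inside $\{1,\dots,j\}$ with fewer than $n$ arcs, at most $B/\eta$ heavy steps, and $\tilde f$-cost at most $B$. We keep one transfer for each $j$, $p$, $\tilde f$-cost and multiset of heavy arcs that occur. These are found by dynamic programming.

The layered graph $\Gamma$ has node $j$ in layer $2j-2$. For each arc $e=(p,p')$ of $G$ with $p<p'$, it has a node $e$ in layer $2p'-3$ and a \emph{record arc} from $e$ to $p'$. For each $j$ with $p\le j<p'$ and each kept transfer from $j$ to $p$, it has a separate chain of arcs from $j$ to $e$.

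Every $s$--$t$ path in $\Gamma$ represents a walk in $G$ with fewer than $n^2$ arcs and with the indicated records. Conversely, by \eqref{eq:nonrec}, every $y\in\X$ with $f(y)\le B$ has an image in $\Gamma$ with the same records, heavy arcs and $\tilde f$-cost. The quantities $v$, $g$ and $\Delta$ below depend only on these data, so we use the same letter for a path and its image.

Let $P$ be the image of $\hx$. Let $\delta$ be $\tilde d_e$ on the record arc of each light $e$, and zero elsewhere. We use the vector $v=(v_1,\tilde f,g^+,g^-)$, where
\[ g^+(z)=\sum_{e\in A\setminus z^+}\tilde d_e+\sum_{e\notin A\text{ heavy}}\tilde d_ez_e,\qquad g^-(z)=\sum_{e\in A}\tilde d_ez_e^-. \]
Each coordinate is a sum of nonnegative values on the arcs of $\Gamma$. For the first sum in $g^+$, take the stage of the record arc of $e$ and charge $\tilde d_e$ to all other arcs in it. If $e$ has no record arc, charge all arcs of stage $1$. With $g=g^+-g^-$ we have
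\[ g(z)=\sum_{e\in A}\tilde d_e(1-z_e)+\sum_{e\notin A\text{ heavy}}\tilde d_ez_e\le\sum_{e\text{ heavy}}\tilde d_e(x_e^*-z_e)^2, \]
with equality if $z$ repeats no heavy arc.

If $y\in\X$ and $f(y)\le B$, then $\|\hx-y\|$ and $\|x^*-y\|$ are at most $B+1$. By \eqref{eq:nonrec}, we get $v_1(y)\le(B+1)^2+\eta B$, $g^-(y)\le B^2$ and $g(y)\le(B+1)^2$. So the image of $y$ has weight at most $\beta=6(B+1)^2$. This includes $\hx$ and $x^*$.

\medskip\noindent
\textbf{The list.}
Apply Lemma~\ref{lem:sig} with accuracy $\eta$. Consider the $s$--$t$ paths in $\Gamma$ of weight at most $\beta$ whose heavy records are exactly $A^+$, and whose transfers together use each arc of $A\setminus A^+$ once and no other heavy arc. Dynamic programming finds one such path for each signature that occurs. Its state consists of the current node, the signature state, and the part of $A\setminus A^+$ used so far. From each resulting walk we extract a simple path, and we add it to $\cL$ if it satisfies $r(\cdot,\hx)\le2$.

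Let $x$ be the walk found for the signature of $x^*$, and let $\bar x$ be the $0,1$-vector of its arcs. The heavy arcs of $\bar x$ are exactly $A$, and $f(\bar x)\le f(x)\le f(x^*)+\eta$. We show that $\Reg(\bar x)\le\OPT+O(\eps)$.

First let $y\in\X$ with $f(y)\le B$. Lemma~\ref{lem:sig} gives a walk $z$ with
\[ f(z)\le f(y)+2\eta,\qquad g(z)\ge g(y)-\eta,\qquad\Delta(x^*,z)\ge\Delta(x,y)-\eta. \]
Split the squared norms into their heavy and light parts. By \eqref{eq:nonrec}, the light steps of $x$, $y$, $x^*$ and $z$ that are not records have total $d$-value $O(\eta B)$. Using $a^2\ge|a|$ for integers $a$, we obtain
\begin{align*}
\|\bar x-y\|^2&\le g(y)+\Delta(x,y)+O(\eta B)\\
&\le g(z)+\Delta(x^*,z)+O(\eta B)\ \le\ \|x^*-z\|^2+O(\eta B).
\end{align*}
As $\eta B=O(\eps^2)$, this gives $r(\bar x,y)\le r(x^*,z)+O(\eps)\le\OPT+O(\eps)$.

In particular, $r(\bar x,\hx)\le2$ for small $\eps$. For $f(y)>B$, either $r(\bar x,y)<0$, or \eqref{eq:far} with $x'=x^*$ gives $r(\bar x,y)\le\OPT+O(\eps)$. By monotonicity of $r$, the same bounds hold for the simple path extracted from $x$. So this path belongs to $\cL$. Since $\OPT\ge1/6$, the theorem follows.
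\end{proof}

\subsection{Selecting a Path}\label{sec:select}

Apply Lemma~\ref{lem:eval} with $\gamma=\eps/n$ and $\kappa=nB/\eps$. The corresponding set $\Y$ contains all paths with $f(y)\le B$. For each $x\in\cL$ we obtain a rational estimate $R(x)\ge0$ with
\[ \Reg_\Y(x)-2\eps\le R(x)\le\Reg_\Y(x). \]
By \eqref{eq:far}, all $x,x'\in\cL$ satisfy
\begin{equation}\label{eq:compare}
\Reg(x)\le\max\{R(x)+2\eps,\ \Reg(x')+f(x)-f(x')+8\eps\}.
\end{equation}
A small estimate protects against the competitors in $\Y$, and a small nominal cost protects against the others. The following rule balances the two.

\begin{theorem}\label{thm:main}
For every fixed $\eps>0$, problem $(SP)$ has a polynomial-time $(\rho+\eps)$-approximation.
\end{theorem}
\begin{proof}
Let $x^0\in\cL$ minimize $R$, and put $R_0=R(x^0)$. Among the paths $x\in\cL$ with $R(x)\le\rho R_0$, return one of smallest nominal cost.

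Let $x'\in\cL$ have the smallest true regret $R^*$. Then $R(x)\le\rho R_0\le\rho R^*$. We claim that
\begin{equation}\label{eq:gap}
f(x)-f(x')\le(\rho-1)R^*+2\eps.
\end{equation}
We may assume $f(x)>f(x')$. Then both $x'$ and $\hx$ are cheaper than $x$, so both fail the test. This means $R^*>\rho R_0$ and $\Reg_\Y(\hx)>\rho R_0$. By Lemma~\ref{lem:basic}(c) and \eqref{eq:rho},
\begin{align*}
f(x)\le f(x^0)&\le\Reg_\Y(x^0)-\frac{\Reg_\Y(\hx)}{\sqrt2}\le\Big(1-\frac\rho{\sqrt2}\Big)R_0+2\eps\\
&=(\rho-1)\rho R_0+2\eps\le(\rho-1)R^*+2\eps.
\end{align*}
This proves \eqref{eq:gap}. Now \eqref{eq:compare} and Theorem~\ref{thm:list} give $\Reg(x)\le\rho R^*+10\eps\le(\rho+O(\eps))\OPT$. It remains to rescale $\eps$.
\end{proof}

Together with Theorem~\ref{thm:hard}, this shows that $\rho$ is the approximation threshold. Our last result shows that the threshold disappears once regrets can be evaluated.

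\begin{theorem}\label{thm:ptas}
For every fixed $\eps>0$, one can compute in polynomial time $O(1/\eps)$ paths, one of which has regret at most $(1+\eps)\OPT$. If $d$ or $\hc$ is a multiple of an integer vector with polynomially bounded entries, then $(SP)$ has a polynomial-time approximation scheme. This includes all Euclidean balls, with arbitrary center and radius.
\end{theorem}
\begin{proof}
Divide $\cL$ into $O(1/\eps)$ classes according to $\lfloor f(x)/\eps\rfloor$, and keep a minimizer of $R$ from each class. By \eqref{eq:compare}, the path kept from the class of $x'$ has regret at most $\Reg(x')+9\eps$. With Theorem~\ref{thm:list}, this proves the first statement.

Under the additional assumption, $\ell_x$ or $f$ takes only polynomially many values on $s$--$t$ walks with fewer than $n$ arcs. For each of these values, dynamic programming minimizes $f$ or maximizes $\ell_x$, respectively. As in Lemma~\ref{lem:eval}, but without rounding error, one of the resulting walks attains $\Reg(x)$. So we can evaluate all paths on the list and return the best.
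\end{proof}

The proofs also apply to undirected graphs. Vectors are then indexed by edges, and reduced costs are taken in the direction of traversal. An edge can be a record in only one direction, so the construction of $\Gamma$ is the same.

\section{Conclusion}\label{sec:conclusion}

We have determined the approximation threshold of minmax regret shortest paths with axis-parallel ellipsoids to be $\rho\approx1.157$. Constructing a nearly optimal path is possible in polynomial time, and the whole loss arises in recognizing it. With $O(1/\eps)$ exact evaluations, that is, solutions of the cut-generating subproblem of \cite{CG16}, the ratio drops to $1+\eps$. For balls, where \cite{CG16} established NP-hardness, no such oracle is needed.

The running time is polynomial for each fixed $\eps$, but the iteration in Theorem~\ref{thm:few} makes the exponent far too large for computation. It would be interesting to know how many paths that theorem really requires. The thresholds of other problems with axis-parallel ellipsoids, such as spanning trees and assignments, also remain open. The proof of Lemma~\ref{lem:basic}(c) shows that they are at most $\sqrt2$.

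\end{document}
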